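# How Deep Must EM-Type Networks Be for One-Bit MIMO-OFDM Detection? A Sharp Threshold in the Large-System, High-SNR Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far acceleration and deep unfolding can shorten expectation maximization (EM) for one-bit MIMO-OFDM detection. There are $N$ users, $r+1\ge2$ circularly symmetric channel taps, and a $4D^2$-point QAM constellation. At fixed depth $K$, we let the number of antennas, the number of subcarriers and the SNR tend to infinity. We consider Lipschitz, phase-equivariant networks whose receptive field in time grows by $r$ samples per layer on each side. This class contains the limits of the EM, accelerated EM and deep EM detectors of Shao, Ma, Liu and Huang, provided that their parameters stay bounded.

As $D\to\infty$, the class has a sharp depth threshold $K^\star=\pi D/(\kappa Nr\sqrt{\log D})$, where $\kappa\approx0.903$. Below $(1-\varepsilon)K^\star$, every network has symbol error rate tending to one. Above $(1+\varepsilon)K^\star$, an explicit network has symbol error rate tending to zero, and it can be run on the one-bit data under i.i.d. Rayleigh fading. With linear M-steps, the required depth is of order $D^2$. The obstruction is architectural: under the same fading, a detector outside the class reaches any prescribed error rate at the cost of about one EM iteration.

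## 1 Introduction

One-bit converters make large antenna arrays affordable, but they couple the subcarriers of an OFDM signal. EM handles this by alternating between two domains. The E-step estimates the unquantized samples in time, and the M-step updates the symbols on each subcarrier.

Shao, Ma, Liu and Huang [1] analyzed this approach to one-bit MIMO-OFDM detection (OMOD). For convex formulations, they bounded the objective gap after $k$ iterations by $O(1/k)$ for EM and by $O(1/k^2)$ for accelerated EM, with constants that grow with the SNR. They also unfolded inexact EM into a 20-layer network, DIEM, which had the lowest error rates in their simulations.

### 1.1 The Problem of Interest: The Depth of EM-Type Detectors

The success of DIEM suggests that a few well-trained layers may always suffice, given enough antennas and little noise. A lower bound on the objective gap cannot settle this, since a learned detector need not minimize any objective. We need a bound on the detection error, for data drawn from the signal model, that holds whatever the network has learned.

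Our starting point is that noiseless signs carry no information about scale. A large array reveals the *direction* of the vector of time samples in the channel memory, but not its length. Overlapping windows reveal amplitude ratios, and one EM iteration chains these ratios over only one more delay spread. Meanwhile, an error in the amplitude envelope causes interference on every subcarrier. The question is how much a nonlinear M-step, which involves all time samples at once, can speed up the recovery of the envelope.

### 1.2 This Work

We answer this question in the large-system, high-SNR limit, for the network class of Section 3. Let

$$
\kappa=\int_{\mathbb R}\frac{\phi(y)^2}{\Phi(y)}\,dy,\qquad c=\frac{2\kappa Nr}{\sqrt3},\qquad K^\star=\frac{\pi D}{\kappa Nr\sqrt{\log D}}. \tag{1}
$$

| M-steps | Best mean-squared error at large depth $K$ | Depth for reliable detection as $D\to\infty$ |
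|---|---|---|
| Linear | $(1+o(1))/(8NrK)$ | order $D^2$ |
| General | $(1+o(1))/(cK)^2$, for $K\le(1-\varepsilon)K^\star$ | $(1+o(1))K^\star$ |

The lower bounds apply to the detectors of [1] under the conditions of Section 2.2, including on the channel model simulated there. The matching upper bounds use the full freedom of the class. We do not claim that the four-parameter DIEM layer attains them.

### 1.3 Related Works

EM with a Gaussian prior (GMAP) appears in [2], and the box-constrained proximal gradient (PG) detector in [3]. The closest lower bound is [1, Proposition 3]. It concerns the distance to a convex minimizer for unaccelerated PG and EM, and it does not cover momentum or learning. We do not use it. (Its proof invokes $\phi(z)/\Phi(z)<1$, which fails for $z\le-1$.)

Mollén et al. [4] identified amplitude distortion in *linear* one-bit OFDM receivers and showed that it vanishes as the number of taps grows. We determine how fast *iterative nonlinear* receivers can remove it. Pseudo-random quantizer thresholds are a hardware route to high-order QAM [5]; our thresholds are zero.

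Fixed-depth lower bounds for first-order methods were developed in [6], [7] for matrices with independent entries, and in [8] for rotationally invariant noise. We borrow the orthogonalization idea of [7], and the extrinsic-precision bookkeeping and Haar conditioning of orthogonal and vector AMP [9], [10]. State evolution was applied to quantized OFDM in [11]. Our comparison of the DFT with a Haar matrix follows the moment method of [12]–[14]. We prove the version we need, because our nonlinearities couple neighboring samples. Lemma 3 is a variant of the Van Trees inequality [15]. We know of no earlier result that determines the depth of a one-bit detector in terms of the constellation size.

### 1.4 Organization and Notations

Section 2 reviews OMOD, and Section 3 defines the network class. Section 4 states the depth results. Section 5 gives a one-pass detector, and Section 6 concludes. The proofs are in the Appendix.

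We write $\mathfrak j=\sqrt{-1}$, $F$ for the unitary $W\times W$ DFT matrix, and $\phi,\Phi$ for the standard Gaussian density and distribution function. For arrays indexed by $W$ times or subcarriers, $a\approx b$ means that $\|a-b\|^2/W\to0$ in probability.

## 2 A Review of OMOD and EM

### 2.1 Signal Model

The symbols $s_{n,w}$, for users $n\le N$ and subcarriers $w\le W$, are i.i.d. and uniform on the unit-energy constellation

$$
\{\delta(a+\mathfrak jb):a,b\in\{\pm1,\pm3,\dots,\pm(2D-1)\}\},\qquad \delta^2=\frac{3}{2(4D^2-1)}.
$$

User $n$ transmits $x_n=F^{\mathsf H}s_n$, and time indices are taken modulo $W$. Let $\vec x_t=(x_{n,t-l})_{n\le N,\,0\le l\le r}$, where $r\ge1$. Antenna $m\le M$ has a known tap vector $h_m\in\mathbb C^{N(r+1)}$ and observes

$$
q_{m,t}=Q(h_m^\top\vec x_t+\nu_{m,t}),\qquad Q(z)=\operatorname{sgn}\Re z+\mathfrak j\operatorname{sgn}\Im z, \tag{2}
$$

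with i.i.d. noise $\nu_{m,t}\sim\mathcal{CN}(0,\sigma^2)$.

By *the limit* we mean $M,W\to\infty$ and $\sigma\to0$ at arbitrary relative rates, with $N,r,D,K$ fixed. Statements about large $K$ or $D$ are made after this limit. We condition on the channel.

**Assumption 1.** The empirical law of $h_1,\dots,h_M$ converges, weakly and in second moments, to a law $\mu$ whose coordinates are independent, circularly symmetric and almost surely nonzero.

This holds almost surely for Rayleigh taps with any positive power profile. It also holds for the linear-array multipath model of [1]. There the spatial frequencies of the paths are almost surely rationally independent, so Weyl's theorem makes their phases jointly uniform.

### 2.2 EM-Type Detectors

Let $\mathcal H$ map $s$ to the noiseless samples $(h_m^\top\vec x_t)_{m,t}$. Starting from $s^0=0$, consider

$$
u^k=\sum_{j<k}\alpha_{k,j}s^j,\qquad b^k=\tfrac1M\mathcal H^{\mathsf H}\Psi_k(\mathcal Hu^k,q),\qquad s^k_w=\Pi_{k,w}(b^k_w,s^1_w,\dots,s^{k-1}_w). \tag{3}
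$$

The E-step $\Psi_k$ acts entrywise, and the M-step $\Pi_{k,w}$ acts on subcarrier $w$. These maps and the $\alpha_{k,j}$ may depend on the channel and on $M,W,\sigma$.

A *site* is a pair $(n,t)$ or $(n,w)$. A map is *equivariant* if multiplying all inputs at any one site by $\mathfrak j$ multiplies the outputs at that site by $\mathfrak j$ and changes no other output. We call (3) an *EM-type detector* if the following hold in the limit.

- The $\alpha_{k,j}$ converge.
- The maps $\Psi_k(\cdot,q)$ and $\Pi_{k,w}$ have bounded Lipschitz constants.
- They converge pointwise, uniformly in $w$, to maps $\Psi_k^\infty$ and $\Pi_k^\infty$, and $\Pi_k^\infty$ is equivariant.

In [1], the E-step is $z+\beta_kq\,(\phi/\Phi)(qz/\sigma_{\rm a})$ on real and imaginary parts. The noise parameter $\sigma_{\rm a}$ tends to a positive constant under the noise loading used there. The M-steps involve the frequency response $\check H_w$ only through $\check H_w^{\mathsf H}\check H_w/M$. By Assumption 1, this matrix tends to a positive diagonal matrix uniformly in $w$.

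Hence GMAP and box EM, their accelerated versions, box PG, inexact EM with any fixed number of inner steps, and DIEM are EM-type detectors whenever their parameters converge. Step sizes are measured here in units of $1/M$. Our lower bounds extend to bounded parameters by passing to subsequences.

## 3 Problem Statement

We work with a larger class, written directly in the limit. A *network of depth $K$* computes arrays $g^k,z^k$, with any finite number of complex components per site, by

$$
\begin{aligned}
g^k_t&=T_k\Big(x_{[t-kr,\,t+kr]};\ (F^{\mathsf H}z^j)_{[t-(k-j)r,\,t+(k-j)r]},\ j<k\Big),\\
z^k_w&=P_k\big((Fg^1)_w,\dots,(Fg^k)_w\big),\qquad k=1,\dots,K .
\end{aligned} \tag{4}
$$

Windows contain all users, and $F$ acts on each user and component. The maps do not depend on $t,w,W$, and they satisfy three conditions.

1. $T_k$ and $P_k$ are equivariant.
2. $T_k(ax;\cdot)=T_k(x;\cdot)$ for all $a>0$.
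3. $P_k$ is Lipschitz, $T_k(x;\cdot)$ is Lipschitz uniformly in $x$, and $T_k(x;0)$ is bounded. Also, $T_k$ is continuous wherever no entry of $x$ vanishes.

Condition 2 expresses the loss of scale. The output $\hat s$ is the first component of $z^K$. The network has *linear M-steps* if every $P_k$ is linear; the $T_k$ may still be nonlinear.

**Proposition 1.** *(a) Under Assumption 1, for every EM-type detector with $K$ iterations there is a depth-$K$ network with $s^K\approx\hat s$. It has linear M-steps if the $\Pi_k^\infty$ are linear, as they are for GMAP.*

*(b) For i.i.d. $\mathcal{CN}(0,1)$ taps and every network, an output $\approx\hat s$ can be computed from $q$ and the channel by running (4) on locally estimated windows.*

The proof is given in Appendix B.

Let $\mathrm{MSE}=\|\hat s-s\|^2/(NW)$, and let SER be the fraction of wrong nearest-neighbor decisions. We write $\mathrm{MSE}\ge a$ if, for every $a'<a$, the MSE exceeds $a'$ with probability tending to one in the limit. Other bounds are read in the same way. All our bounds also hold for any output $\approx\hat s$.

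## 4 Depth Analysis and New Insights

### 4.1 Linear M-Steps

**Proposition 2.** *Let $d_K=N(2Kr+1)$. For all $D$ and $K$, every depth-$K$ network with linear M-steps has*

$$
\mathrm{MSE}\ge\frac1{4d_K+5},
$$

*and one such network has $\mathrm{MSE}\le1/(4d_K)$. As $D\to\infty$, the SER of all such networks tends to one if $K/D^2\to0$, and the SER of the latter network tends to zero if $K/D^2\to\infty$.*

The proof is given in Appendix D.1. The upper bound is attained, with $L=Kr$, by the sliding normalization

$$
g_{n,t}=\theta_d\,\frac{x_{n,t}}{\|x_{[t-L,t+L]}\|},\qquad d=N(2L+1),\quad\theta_d=\frac{\Gamma(d+1/2)}{\Gamma(d)}. \tag{5}
$$

Thus acceleration cannot improve the order $1/K$ of the GMAP estimation error. For one user and two taps, an MSE of $-30$ dB needs at least 124 iterations under every extrapolation rule.

### 4.2 General M-Steps

The next result covers the box detectors and DIEM.

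**Proposition 3.** *Fix $N,r$ and $\varepsilon\in(0,1)$. There are $K_0,D_0$ such that, for $D\ge D_0$ and $K\le(1-\varepsilon)K^\star$, every depth-$K$ network has*

$$
\mathrm{SER}\ge1-\frac{30}{\log D}.
$$

*If also $K\ge K_0$, it has $\mathrm{MSE}\ge(1-\varepsilon)/(cK)^2$.*

The proof is given in Appendix D.2. The numbers $K_0,D_0$ do not depend on the width or the Lipschitz constants of the network. The constants in $K^\star$ and $c$ are both optimal.

**Proposition 4.** *Fix $N,r$ and $\varepsilon\in(0,1)$. There are $K_0,D_0$ such that the following hold for $D\ge D_0$.*

*(a) If $K_0\le K\le K^\star$, some depth-$K$ network has $\mathrm{MSE}\le(1+\varepsilon)/(cK)^2$.*

*(b) If $K\ge(1+\varepsilon)K^\star$, some depth-$K$ network has $\mathrm{SER}\le\exp(-D^{\varepsilon/10})$.*

The proof is given in Appendix D.3.

### 4.3 Insight Behind the Results

We first give an informal account. Let $\mathrm{mmse}(\gamma)$ be the minimum mean-squared error for a symbol $S$ observed as $S+Z/\sqrt\gamma$, with $Z\sim\mathcal{CN}(0,1)$. Put

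$$
\Lambda(\gamma)=\frac1{\mathrm{mmse}(\gamma)}-\gamma,\qquad\gamma_\star=(cK^\star)^2=\frac{4\pi^2D^2}{3\log D}. \tag{6}
$$

At layer $k$, each subcarrier sees its symbol through a Gaussian channel of some SNR $\gamma_k$. The M-step returns to each time sample a message of precision at most $\Lambda(\gamma_k)$. The E-step pools the messages within reach to estimate one unknown scale. Each past layer contributes $2Nr$ messages, and each message carries about twice its precision in information about the scale. Hence, at best,

$$
\frac{d\gamma}{dk}\simeq4Nr\,\Lambda(\gamma).
$$

At first, only the edges of the constellation help. They give $\Lambda(\gamma)\simeq\kappa\sqrt{\gamma/3}$, and so $\gamma_k\simeq(ck)^2$. The lattice structure adds a term of order $D^{2-\gamma_\star/\gamma}$, which takes over at $\gamma_\star$. At that point almost all decisions are still wrong, yet only $o(K^\star)$ further layers are needed.

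### 4.4 Scope

The bounds matter for dense constellations, few users and short channels. The simulations of [1] have $Nr\ge90$ and $D\le4$, so they do not conflict with our results. We make no claim at fixed SNR, where noise reveals local scale by dithering. We also exclude detectors whose Lipschitz constants diverge in the limit.

## 5 A One-Pass Detector

The lower bounds rest on the limited reach of a layer. The following detector avoids them by chaining amplitude ratios sequentially. Fix $L\ge1$.

1. Compute the lag-0 and lag-1 parts $p^0_t,p^1_t\in\mathbb C^N$ of $p_t=M^{-1}\sum_m\bar h_mq_{m,t}$.
2. Set $e_{-L}=1$ and $e_t=e_{t-1}\|p^0_t\|/\|p^1_t\|$ for $-L<t<W+L$.
3. For $0\le t<W$, use a running sum to compute
$$
\hat x_t=\theta_{N(2L+1)}\frac{e_t}{\big(\sum_{|l|\le L}e_{t+l}^2\big)^{1/2}}\,\frac{p^0_t}{\|p^0_t\|}.
$$
4. Output $\hat s_n=F\hat x_n$ for each user.

**Proposition 5.** *For i.i.d. $\mathcal{CN}(0,1)$ taps, this detector has $\mathrm{MSE}\le1/(4N(2L+1))$ and $\mathrm{SER}\le D^2/(3NL)$ in the limit. For $L\le W$, it uses $O(MNW+NW\log W)$ arithmetic operations.*

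The proof is given in Appendix D.1.

## 6 Conclusion

In the large-system, high-SNR limit, recovery of the amplitude envelope sets the depth of EM-type networks. Linear M-steps need order $D^2$ layers. Nonlinear M-steps reduce this to $(1+o(1))K^\star$, and no choice of maps within the class does better. One sequential envelope step removes the restriction. The behavior of that step with finite arrays, and the transition to fixed SNR, remain open.

# Appendix

## A A Gaussian Model for Networks

Take i.i.d. $\mathcal{CN}(0,1)$ *time coordinates* $A_{i,t}$, $t\in\mathbb Z$. On a separate space, take independent *frequency coordinates*: uniform symbols $S_1,\dots,S_N$ and variables $B_i\sim\mathcal{CN}(0,1)$.

A *program* is a finite list of pairs $(a_i,b_i)$ of a time variable and a frequency variable. Each pair belongs to a user $n(i)$, and so does the coordinate that it introduces. There are two types.

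- **Type F:** $a_i=A_{i,0}$, and $b_i$ is an equivariant function of the symbols and the previously introduced $B_j$.
- **Type T:** $b_i=B_i$, and $a_i$ is an equivariant function, with output site $(n(i),0)$, of finitely many previously introduced $A_{j,t}$.

The first $N$ pairs are $(A_{n,0},S_n)$, and we write $X_{n,t}=A_{n,t}$. For each user, the $a_i$ must be orthonormal in $L^2$, and so must the $b_i$.

Given unitary matrices $U_1,\dots,U_N$, a program generates vectors in $\mathbb C^W$. For type F, evaluate the function on each subcarrier to get $\mathbf b_i$, and set $\mathbf a_i=U_{n(i)}^{\mathsf H}\mathbf b_i$. For type T, evaluate it at each time shift to get $\mathbf a_i$, and set $\mathbf b_i=U_{n(i)}\mathbf a_i$. For a function $f$ of the coordinates of one domain, let $\langle f\rangle$ be the average of its $W$ evaluations.

Call a function *invariant* if rotating any one site by $\mathfrak j$ leaves it unchanged. Call it *regular* if it has at most linear growth, is continuous where no entry of $X$ vanishes, and is uniformly Lipschitz in the Gaussian coordinates other than $X$.

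**Lemma 1.** *Run a program of regular functions with $U_n=F$. Then $\langle f\rangle\to\mathbb Ef$ in probability for every invariant, almost everywhere continuous $f$ of at most quadratic growth.*

*Proof.* **Step 1: polynomial programs and Haar matrices.** Let all functions be polynomials in the coordinates and their conjugates, and let the $U_n$ be independent Haar matrices. We claim that each vector representing a Gaussian coordinate is within $o(1)$, in probability, of a fresh standard Gaussian vector in every norm $(W^{-1}\sum_t|\cdot|^p)^{1/p}$.

Suppose this holds before step $i$. Hölder's inequality and the law of large numbers for finitely dependent sequences give $\langle f\rangle\to\mathbb Ef$ for all polynomials in the existing coordinates. Say step $i$ has type T; type F is symmetric. Given the past, $U_{n(i)}$ is a Haar isometry between the orthogonal complements of that user's earlier $\mathbf a_j$ and $\mathbf b_j$. Hence

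$$
\mathbf b_i=\sum_j\alpha_j\mathbf b_j+\|\mathbf a_i^\perp\|\,\zeta^\perp/\|\zeta^\perp\|.
$$

Here $\mathbf a_i=\sum_j\alpha_j\mathbf a_j+\mathbf a_i^\perp$ is the orthogonal decomposition, and $\zeta^\perp$ is a fresh Gaussian vector $\zeta$ projected off the $\mathbf b_j$. Orthonormality of the program gives $\alpha_j\to0$ and $\|\mathbf a_i^\perp\|^2/W\to1$. Also $\zeta^\perp=\zeta-\sum_jo(1)\mathbf b_j$. The claim follows.

**Step 2: from Haar matrices to the DFT.** Let the $U_n$ be any deterministic unitary matrices with entries bounded by $W^{-1/2}\log W$. Let $f$ be a real invariant polynomial. We show that $\mathbb E_s\langle f\rangle^p$ converges, uniformly in the matrices, to a limit that does not depend on them.

Expand $W^p\langle f\rangle^p$ into finitely many forests of $p$ trees. Each vertex carries a freely summed time or frequency index. Each edge carries a factor $U_n(w,t+l)$ or its conjugate. It is attached to site $n$ of a frequency vertex and to site $(n,l)$ of a time vertex. Frequency vertices also carry monomials in the symbols.

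Call a vertex *balanced* if, at each of its sites, the numbers of conjugated and unconjugated edges agree modulo 4. Time vertices are balanced by equivariance and invariance. Expand the expectation over the symbols in joint cumulants. By independence across subcarriers, each cumulant merges its frequency vertices into one. By the symmetry $s_{n,w}\mapsto\mathfrak js_{n,w}$, the cumulant vanishes unless the merged vertex is balanced. We obtain a fixed linear combination of balanced graphs, each with at most $p$ components.

It suffices to show that a connected balanced graph has value $W(\iota+o(1))$, where $\iota\in\{0,1\}$ depends only on the graph. All degrees are even, and we induct on the number of edges.

- A single vertex has value $W$.
- At a vertex of degree two, both edges lie at one site and exactly one is conjugated. By unitarity, summing its index gives a Kronecker delta between the other endpoints. If these are distinct vertices, merge them, shifting time labels as needed. If they are the same site of one vertex, the delta is 1. Both operations preserve balance and connectedness. If they are different time sites of one vertex, the value is 0 for large $W$.
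- If all degrees are at least four, then $v$ vertices have $e\ge2v$ edges. The value is at most $W^{v-e/2}(\log W)^e=o(W)$ in modulus.

Haar matrices satisfy the entry bound with probability tending to one. Condition on this event. Step 1 and the boundedness of all moments identify the limit as $(\mathbb Ef)^p$. Taking $p=1,2$ gives $\langle f\rangle\to\mathbb Ef$ in probability for $U_n=F$.

Now average the empirical law of the coordinates over the finite group of site rotations. All its moments converge, and the limit law is determined by its moments. So the conclusion extends to invariant, almost everywhere continuous $f$ of polynomial growth.

**Step 3: regular programs.** Approximate each program function $f_i$ in $L^2$ by a polynomial. Average over site rotations to make it equivariant, and apply Gram–Schmidt in program order. This gives polynomial programs with $f_i^\eta\to f_i$ in $L^2$ as $\eta\to0$. They share $s$ and $x$ with the original program.

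Let $\mathbf A$ and $\mathbf A^\eta$ be the inputs to step $i$ in the two programs. Then

$$
\|f_i(\mathbf A)-f_i^\eta(\mathbf A^\eta)\|\le C\|\mathbf A-\mathbf A^\eta\|+\|(f_i-f_i^\eta)(\mathbf A^\eta)\|,
$$

with $C$ independent of $\eta$. By Step 2, the last term divided by $\sqrt W$ tends to $\|f_i-f_i^\eta\|_{L^2}$. By induction and unitarity, the two programs are arbitrarily close in normalized Euclidean norm for small $\eta$. Thus the symmetrized empirical laws converge in quadratic Wasserstein distance, which proves the lemma. ∎

**The program of a network.** For each user, let $\mathcal T$ be the span of its $a_i$, and let $\mathcal F$ be the isometry $a_i\mapsto b_i$. Process the components in (4) in order.

A component of $g^k$ defines a regular time variable $G$. If $G\notin\mathcal T$, append its normalized residual as a type-T pair. Represent $Fg^k$ by $\mathcal FG$. Treat each component $Z$ of $z^k$ symmetrically, with a type-F pair. By Lemma 1, the Lipschitz conditions and unitarity, every array of the network is $\approx$ the evaluation of its variable.

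Let $\hat S_n$ be the output variable. The MSE of user $n$ tends to $\mathbb E|\hat S_n-S_n|^2$. By the portmanteau theorem, the fraction of wrong decisions is asymptotically at most $\mathbb P(|\hat S_n-S_n|\ge\delta)$. Likewise, the fraction of correct decisions is asymptotically at most the probability that $S_n$ is a nearest constellation point of $\hat S_n$. These statements also hold for any output $\approx\hat s$.

## B Proof of Proposition 1

(a) Define

$$
\hat R_t(u)=\frac1M\sum_m\bar h_m\Psi_k(h_m^\top u,q_{m,t}),\qquad R(u,v)=\int\bar h\,\Psi_k^\infty\big(h^\top u,Q(h^\top v)\big)\,d\mu(h).
$$

Form $\vec u_t$ from $F^{\mathsf H}u^k$ as $\vec x_t$ is formed from $x$. Then

$$
(F^{\mathsf H}b^k)_{n,t}=\sum_{l=0}^r[\hat R_{t+l}(\vec u_{t+l})]_{n,l}.
$$

Define $T_k$ by replacing $\hat R_{t+l}(\cdot)$ with $R(\cdot,\vec x_{t+l})$ and using the limits of the $\alpha_{k,j}$. Define $P_k$ by composing $\Pi_1^\infty,\dots,\Pi_k^\infty$.

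The map $T_k$ uses only the times $t-r,\dots,t+r$. The function $R$ is uniformly Lipschitz in $u$, bounded at $u=0$, and scale invariant in $v$. It is equivariant because $\mu$ is invariant under rotation of one coordinate. It is continuous at $v\ne0$ because $\mu$ gives no mass to real hyperplanes through the origin. So this is a network.

Suppose that $s^j\approx z^j$ for $j<k$. The $\hat R_t$ are uniformly Lipschitz, so we may replace $u^k$ by its network counterpart. Consider the compact set $\mathcal C=\{\|u\|\le a,\ 1/a\le\|v\|\le a\}$.

Along any convergent sequence in $\mathcal C$, the noiseless integrands converge locally uniformly off two $\mu$-null hyperplanes, and they are bounded by $C(1+\|h\|^2)$. Assumption 1 therefore gives uniform convergence to $R$ on $\mathcal C$. Noise changes $\hat R_t$ by a bounded amount whose conditional mean is at most

$$
\frac CM\sum_m(1+\|h_m\|^2)\,\mathbb P\big(Q(h_m^\top v+\nu)\ne Q(h_m^\top v)\big).
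$$

This tends to zero uniformly on $\mathcal C$ by the same argument.

Outside $\mathcal C$, both maps are bounded by $C(1+\|u\|)$, with $C$ independent of $a$. By Lemma 1, those times contribute arbitrarily little to the mean square when $a$ is large. Hence $b^k\approx Fg^k$. The maps $\Pi_{k,w}$ converge uniformly on compact sets, so the same truncation gives $s^k\approx z^k$.

(b) Take $\Psi(z,q)=q$ above. A Gaussian integral gives

$$
p_t=\frac1M\sum_m\bar h_mq_{m,t}\approx\frac2{\sqrt\pi}\,\frac{\vec x_t}{\|\vec x_t\|}. \tag{7}
$$

Since $r\ge1$, consecutive vectors $\vec x_t$ overlap. Rescale consecutive $p_t$ so that the norms of their common parts agree. If (7) is exact, this reconstructs $x_{[t-kr,t+kr]}$ up to a positive factor, which $T_k$ ignores. The reconstruction is continuous where no entry of $x$ vanishes. Truncate to windows whose entries have moduli in $[1/a,a]$, and induct as in (a). ∎

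## C Three Lemmas

### C.1 The Scalar Channel

**Lemma 2.** *The function $\Lambda$ is nondecreasing. For each $\eta\in(0,1)$, there are $\gamma_{\min},D_0$ such that the following hold for $D\ge D_0$.*

*(a) $\big|\Lambda(\gamma)/(\kappa\sqrt{\gamma/3})-1\big|\le\eta$ for $\gamma_{\min}\le\gamma\le(1-\eta)\gamma_\star$.*

*(b) $\Lambda((1+\eta)\gamma_\star)\ge D^{1+\eta/2}$.*

*Proof.* Combine the posterior mean at SNR $\gamma$ linearly with an independent observation of SNR $\gamma'$. This gives $1/\mathrm{mmse}(\gamma+\gamma')\ge1/\mathrm{mmse}(\gamma)+\gamma'$, which is the monotonicity.

Measure one real component in units of the noise standard deviation. The levels have spacing $\Delta$, where $\Delta^2=8\delta^2\gamma=12\gamma/(4D^2-1)$. Put $\rho=2D\Delta$. After a translation, the observation has density $u/\rho$, where

$$
u(y)=\Delta\sum_{i=0}^{2D-1}\phi(y-y_i),\qquad y_i=(i+\tfrac12)\Delta .
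$$

Let $I=\int u'^2/u$. The posterior mean of the noise is $-u'/u$. Hence $\mathrm{mmse}(\gamma)=(1-I/\rho)/\gamma$, and

$$
\Lambda(\gamma)=\frac{\gamma I}{\rho-I}. \tag{8}
$$

Consider any sequence with $D,\gamma\to\infty$ and $\gamma\le2\gamma_\star$. Then $\Delta\to0$ and $\rho\sim\sqrt{12\gamma}$. By symmetry, $I=2\int_{-\infty}^{\rho/2}u'^2/u$. Fix a large number $a$.

*The edge.* On $y\le a$, Riemann sums give $u\to\Phi$ and $u'\to\phi$. By Cauchy–Schwarz, $u'^2/u\le\Delta\sum_i(y-y_i)^2\phi(y-y_i)$. This is bounded, and it is at most $Ce^{-y^2/4}$ for $y\le0$. So the integral over $y\le a$ tends to $\int_{-\infty}^a\phi^2/\Phi$.

*The interior.* Let $u_\infty$ be the sum over all $i\in\mathbb Z$. On $[a,\rho/2]$, the added points are at distance at least $y$ from $y$. Hence $|u-u_\infty|+|u'-u'_\infty|\le Ce^{-y^2/4}$. Poisson summation gives

$$
u_\infty(y)=1+2\sum_{k\ge1}(-1)^ke^{-2\pi^2k^2/\Delta^2}\cos(2\pi ky/\Delta).
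$$

Thus $1/2\le u\le2$ on this interval, and

$$
\|u'\|_{L^2[a,\rho/2]}=(2\pi+o(1))\sqrt\Theta+O(e^{-a^2/4}),\qquad\Theta=\rho\Delta^{-2}e^{-4\pi^2/\Delta^2}.
$$

Note that $4\pi^2/\Delta^2=(\gamma_\star/\gamma)(1-\frac1{4D^2})\log D$. Also, $\Theta=2D\Delta^{-1}e^{-4\pi^2/\Delta^2}$ increases with $\Delta$ for small $\Delta$.

If $\gamma\le(1-\eta)\gamma_\star$, then $\Theta=O(D^{1-1/(1-\eta)}\sqrt{\log D})\to0$. Letting $a\to\infty$ gives $I\to2\kappa$, and (8) yields (a).

If $\gamma=(1+\eta)\gamma_\star$, then $\Theta\to\infty$, and eventually $I\ge\Theta$. So $\Lambda(\gamma)\ge\gamma\Theta/\rho\ge\frac14D^{2-1/(1+\eta)}$, which yields (b). ∎

### C.2 Estimation Without Scale

**Lemma 3.** *Let $X_i=\sqrt{1-1/\lambda_i}\,V_i+\xi_i/\sqrt{\lambda_i}$ for $0\le i<d$, where $\lambda_i\ge1$ and all $V_i,\xi_i$ are i.i.d. $\mathcal{CN}(0,1)$. Let $G=G(X,V)$ be square integrable, with $G(aX,V)=G(X,V)$ for $a>0$. It may also depend on independent auxiliary variables. Then*

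$$
\big(\mathbb E|X_0-G|^2\big)^{-1}\le2\sum_{i}(\lambda_i+1)+2\lambda_0+3 .
$$

*Proof.* Let $\pi$ be the density of $X$ given $V$, and put

$$
\Xi=\sum_i\Xi_i,\qquad\Xi_i=2\sqrt{\lambda_i-1}\,\Re(\bar V_i\xi_i)+2|\xi_i|^2-2 .
$$

Along each ray $X=av$, we have $\partial_a(a^{2d}\pi(av))=-\Xi\,a^{2d-1}\pi(av)$. Radial integration by parts gives $\mathbb E[f\,\Xi]=p\,\mathbb Ef$ when $f$ is homogeneous of degree $p$ in $X$. Apply this to $|X_0|^2$ and to $\Re(\bar X_0G)$. We get

$$
\mathbb E\big[\Re(\bar X_0(X_0-G))\,(\Xi-1)\big]=1 .
$$

By Cauchy–Schwarz, it remains to compute $\mathbb E[|X_0|^2(\Xi-1)^2]$. The $\Xi_i$ are independent and centered, so each $i\ne0$ contributes $\mathbb E\Xi_i^2=2(\lambda_i+1)$.

For $i=0$, write $\lambda=\lambda_0$, $R=\Re(\bar V_0\xi_0)$ and $E=|\xi_0|^2$. Terms odd in $R$ have mean zero, and

$$
\mathbb ER^2=\tfrac12,\quad\mathbb E[|V_0|^2R^2]=\mathbb E[ER^2]=1,\quad\mathbb E(2E-3)^2=5,\quad\mathbb E[E(2E-3)^2]=9 .
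$$

Therefore

$$
\mathbb E[|X_0|^2(\Xi_0-1)^2]=4(\lambda-1)+5\Big(1-\frac1\lambda\Big)+\frac9\lambda+\frac{4(\lambda-1)}\lambda=4\lambda+5 .
$$

Adding the contributions proves the lemma. ∎

### C.3 The Information Gained by One Layer

Consider one user at some stage of the program of a network, and write $X=X_{n,0}$ and $S=S_n$. Let $\mathcal A$ and $\mathcal B$ be the spans of its type-F and type-T time variables. Let $\mathcal K$ be the span of its network variables $G$ and $\mathcal F^{-1}Z$ computed so far. Then

$$
\mathcal T=\mathcal A\oplus\mathcal B=\mathcal K+\mathbb CX .
$$

We show below that $X\notin\mathcal K$. So there is a unique linear functional $\ell$ on $\mathcal T$ with kernel $\mathcal K$ and $\ell(X)=1$. Later stages extend it. Define

$$
\lambda=\|\ell|_{\mathcal A}\|^2,\quad\gamma=\|\ell|_{\mathcal B}\|^2,\quad\mathcal V=\mathcal K\cap\mathcal A,\quad\mathcal Y=\{a-\ell(a)X:a\in\mathcal B\}.
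$$

Since $\mathcal A\perp\mathcal B$,

$$
\operatorname{dist}(X,\mathcal K)^2=\frac1{\lambda+\gamma},\qquad\mathcal K=\mathcal V+\mathcal Y. \tag{9}
$$

The space $\mathcal A$ is Gaussian, and $X$ has variance $1/\lambda$ given $\mathcal V$. The space $\mathcal F\mathcal Y$ is spanned by the variables $B_i-\ell(a_i)S$, which form a Gaussian observation of $S$ with SNR $\gamma$.

The time half of a layer leaves $\mathcal V$ and $\lambda$ unchanged. The frequency half leaves $\mathcal Y$ and $\gamma$ unchanged. Let $\mathcal V_k$ be $\mathcal V$ after layer $k$, and let $\lambda_k,\gamma_k$ be the largest values over the users at that stage. Both sequences are nondecreasing, with $\lambda_0=1$ and $\gamma_0=0$.

**Lemma 4.** *For every network, $X\notin\mathcal K$ at every stage, and*

$$
\lambda_k\le\Lambda(\gamma_k),\qquad\gamma_{k+1}\le4Nr\sum_{j=0}^k(\lambda_j+1)+(2N+2)(\lambda_k+1), \tag{10}
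$$

$$
\mathrm{MSE}\ge\frac1{\gamma_K+\lambda_K},\qquad\mathrm{SER}\ge1-\Big(\frac1D+4\delta\sqrt{\gamma_K/\pi}\Big)^2 . \tag{11}
$$

*Proof.* Call a time variable *$k$-local* if it is a function of the following data, from all users, and is unchanged when the $X$'s alone are multiplied by a common positive number:

- the $X_{n,t}$ with $|t|\le kr$;
- the shifts of $\mathcal V_j$ by $|t|\le(k-j)r$, for $j\le k$.

We prove by induction that, after layer $k$,

(i) every element of $\mathcal K$ is $k$-local;

(ii) every element of $\mathcal F\mathcal K$ is a function of the observations $\mathcal F\mathcal Y$ of all users.

Initially $\mathcal K=\{0\}$, so both hold.

*Time half of layer $k+1$.* By (4) and (i), every element of the enlarged $\mathcal K$ is $(k+1)$-local and uses only $\mathcal V_0,\dots,\mathcal V_k$. The Gaussian coordinates at different sites are independent, and the $\mathcal V_j$ are nested. So Lemma 3 applies.

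The $N$ sites at time 0 have precision at most $\lambda_k$. For $0\le j\le k$, the $2Nr$ sites with $(k-j)r<|t|\le(k+1-j)r$ have precision at most $\lambda_j$. Lemma 3 shows that $X\notin\mathcal K$. Together with (9) and $\lambda\ge1$, it gives the second inequality in (10). Finally, $\mathcal K=\mathcal V+\mathcal Y$ with $\mathcal V$ unchanged, so (ii) persists.

*Frequency half.* The new variables $Z$ are functions of elements of the spaces $\mathcal F\mathcal K$, so (ii) holds for them. The observations of other users are independent of this user's symbol and observations. Hence

$$
\operatorname{dist}(S,\mathcal F\mathcal K)^2\ge\mathrm{mmse}(\gamma)>0 .
$$

So $X\notin\mathcal K$, and (9) gives $\lambda\le\Lambda(\gamma)$. Monotonicity of $\Lambda$ yields the first inequality in (10). Now $\mathcal K=\mathcal V_{k+1}+\mathcal Y$ with $\mathcal Y$ unchanged, which proves (i).

*Error bounds.* The output lies in $\mathcal F\mathcal K$, so (9) gives the MSE bound. By (ii), no decision based on the output beats the optimal detector at SNR $\gamma_K$. In each real dimension, that detector succeeds with probability at most $1/(2D)+2\delta\sqrt{\gamma_K/\pi}$. A complex number has at most four nearest constellation points. Breaking ties at random shows that $S$ is among them with probability at most four times the optimal success probability. This gives the SER bound. ∎

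## D Proof of Propositions 2–5

### D.1 Proof of Propositions 2 and 5

A linear equivariant $P_k$ does not mix users. So it creates no type-F pair, and $\lambda_k=1$ for all $k$. By (10), $\gamma_K\le4d_K+4$. Both lower bounds of Proposition 2 follow from (11), since $\delta=O(1/D)$.

For (5), let $X\sim\mathcal{CN}(0,I_d)$, so that $\mathbb E\|X\|=\theta_d$. By Lemma 1 and symmetry, the limiting MSE is

$$
\frac{\mathbb E(\|X\|-\theta_d)^2}{d}=\frac{d-\theta_d^2}{d}.
$$

The sequence $\theta_d^2/(d-\frac14)$ tends to 1. It is decreasing, because the ratio of consecutive terms is $(d^3+\frac34d^2-\frac1{16})/(d^3+\frac34d^2)$. So $\theta_d^2\ge d-\frac14$, and the MSE is at most $1/(4d)$. Markov's inequality gives $\mathrm{SER}\le1/(4d\delta^2)\le2D^2/(3d)$. Using (5) as $T_K$, with output $Fg^K$, completes the proof of Proposition 2.

In Section 5, $\hat x_t$ is a bounded function of $p_{t-L},\dots,p_{t+L}$. When (7) is exact, $e_t$ is proportional to $\|(x_{n,t})_n\|$, so $\hat x_t$ equals (5). The function is continuous at such data if no entry of $x$ vanishes. The truncation of Appendix B gives $\hat x\approx g$, and the bounds above apply with $d=N(2L+1)$. Step 1 costs $O(MNW)$ operations, Steps 2 and 3 cost $O(NW)$, and Step 4 costs $O(NW\log W)$. ∎

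### D.2 Proof of Proposition 3

Let $\eta=\varepsilon/10$ and $\bar c=(1+3\eta)c$. By Lemma 2(a), after enlarging $\gamma_{\min}$,

$$
4Nr(\Lambda(\gamma)+1)\le2(1+2\eta)c\sqrt\gamma\qquad\text{for }\gamma_{\min}\le\gamma\le(1-\eta)\gamma_\star .
$$

Choose an integer $k_0$, independent of $D$, with $(\bar ck_0)^2\ge\gamma_{\min}$ and $(1+2\eta)(1+3/k_0)\le1+3\eta$. For large $D$ and $K\le(1-\varepsilon)K^\star$, we have $\bar c^2(K+k_0)^2\le(1-\eta)\gamma_\star$.

We claim that $\gamma_k\le\bar c^2(k+k_0)^2$ for $k\le K$. This holds at $k=0$. Suppose it holds up to $k$, and put $i=k+k_0$. By (10), monotonicity of $\Lambda$ and $2N+2\le4Nr$,

$$
\gamma_{k+1}\le2(1+2\eta)c\bar c\Big(\sum_{j=1}^ij+i\Big)=(1+2\eta)c\bar c\,(i^2+3i)\le\bar c^2i^2 .
$$

This proves the claim.

It follows that $\lambda_K=O(K)$ and $\gamma_K+\lambda_K\le\bar c^2K^2+O(K)$, uniformly in $D$ and in the network. For large $K$, (11) gives the MSE bound. Also $\gamma_K\le\gamma_\star$, so (11) gives $\mathrm{SER}\ge1-(8\pi+o(1))/\log D$. ∎

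### D.3 Proof of Proposition 4

**Construction.** We treat all users alike and read the coefficients of each layer from the Gaussian model built so far. Layers $1,\dots,k_0-1$ output zero. Layer $k_0$ uses (5) with $L=k_0r$. By (9), $\gamma_{k_0}\ge4d_{k_0}-1$. The constant $k_0$ is chosen below.

For $k\ge k_0$, the space $\mathcal F\mathcal Y$ contains a statistic $S+Z/\sqrt{\gamma_k}$, with $Z\sim\mathcal{CN}(0,1)$ independent of $S$. It is a fixed linear combination of variables already computed. Let $P_k$ output this statistic first, then the posterior mean of $S$ given it, and then $Fg^k$. This map is Lipschitz and equivariant. By (9), $\lambda_k=\Lambda(\gamma_k)$. The depth-$K$ network satisfies

$$
\mathrm{MSE}\le1/\gamma_K,\qquad\mathrm{SER}\le e^{-\delta^2\gamma_K}. \tag{12}
$$

Put $\omega_j=\lambda_j-1$. This sequence is nondecreasing, zero for $j<k_0$, and positive from $k_0$ on. For $j\ge k_0$, the functional $\ell$ has squared norm $\omega_j$ on the orthogonal complement of $X$ in $\mathcal A$. So $\mathcal V_j$ contains $Y^j=X+\xi^j$, where $\xi^j\sim\mathcal{CN}(0,1/\omega_j)$ is independent of $X$. The corresponding array $y^j$ is a linear combination of the components of $F^{\mathsf H}z^1,\dots,F^{\mathsf H}z^j$.

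For $k\ge k_0$, let $j(0)=k$ and $j(l)=k+1-\lceil|l|/r\rceil$ for $l\ne0$. Define

$$
g^{k+1}_{n,t}=x_{n,t}\,\frac{\sum_{n',\,|l|\le kr}\omega_{j(l)}\Re\big(\bar x_{n',t+l}\,y^{j(l)}_{n',t+l}\big)}{\sum_{n',\,|l|\le kr}\omega_{j(l)}|x_{n',t+l}|^2},
$$

with $0/0=0$. This map has the reach allowed in (4), and it is equivariant and scale invariant. It is real-linear in the $y$'s, with coefficients bounded by $\sqrt{\omega_{j(l)}/\omega_k}\le1$. So it is an admissible $T_{k+1}$.

**The gain per layer.** Let $\Sigma$ be the denominator in the Gaussian model, and let $\Sigma'$ be its part with $l\ne0$. Conditioning on the $X$'s gives

$$
\mathbb E|G-X_{n,0}|^2=\mathbb E\frac{|X_{n,0}|^2}{2\Sigma}\le\mathbb E\frac1{2\Sigma'} .
$$

Write $\Sigma'=\sum_iv_iE_i$, with independent unit exponentials $E_i$. Here $\sum_iv_i=2Nr\sum_{j\le k}\omega_j$ and $\max_iv_i=\omega_k$. At least two weights are positive, so $\mathbb E[1/\Sigma']$ is finite. Integration by parts in each $E_i$ gives

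$$
1=\sum_iv_i\,\mathbb E\frac{E_i}{\Sigma'}=\sum_iv_i\,\mathbb E\Big[\frac1{\Sigma'}-\frac{v_iE_i}{\Sigma'^2}\Big]\ge\Big(\sum_iv_i-\omega_k\Big)\mathbb E\frac1{\Sigma'} .
$$

By (9), $\gamma_{k+1}+\lambda_k\ge4Nr\sum_{j\le k}\omega_j-2\omega_k$. Therefore

$$
\gamma_{k+1}\ge4Nr\sum_{j<k}\omega_j-1 . \tag{13}
$$

**Part (a).** Let $\eta=\varepsilon/40$ and $\underline c=(1-3\eta)c$. By Lemma 2(a), after enlarging $\gamma_{\min}$,

$$
4Nr(\Lambda(\gamma)-1)\ge2(1-2\eta)c\sqrt\gamma\qquad\text{for }\gamma_{\min}\le\gamma\le(1-\eta)\gamma_\star .
$$

Choose $i_0$ such that $(1-2\eta)c\underline c\,(i-1)(i-2)-1\ge\underline c^2i^2$ for all $i\ge i_0$. Choose $k_0$ with $4d_{k_0}-1\ge\max\{\gamma_{\min},c^2i_0^2\}$. Neither depends on $D$. We claim that, for $0\le i\le K^\star$,

$$
\gamma_{k_0+i}\ge\underline c^2i^2,\qquad4Nr\,\omega_{k_0+i}\ge2(1-2\eta)c\underline c\,i . \tag{14}
$$

The first inequality implies the second: use the bound on $\Lambda$ at $\max\{\gamma_{\min},\underline c^2i^2\}$ and monotonicity. The first holds for $i\le i_0$ by the choice of $k_0$. For $i>i_0$, it follows by inserting the second inequality, for indices up to $i-2$, into (13). This proves (14).

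By (12), $\mathrm{MSE}\le1/(\underline c^2(K-k_0)^2)$. This gives (a) for large $K$.

**Part (b).** Let $k_1=k_0+\lfloor K^\star\rfloor$. By (14),

$$
4Nr\sum_{j\le k_1}\omega_j\ge(1-5\eta-o(1))\gamma_\star ,
$$

and $4Nr\,\omega_j\ge\gamma_\star/K^\star$ for all $j\ge k_1$. Put $k_2=k_1+\lceil\varepsilon K^\star/2\rceil+2$. Then (13) gives $\gamma_{k_2}\ge(1+\varepsilon/4)\gamma_\star$ for large $D$.

Lemma 2(b) now gives $\omega_j\ge D^{1+\varepsilon/8}-1$ for $j\ge k_2$. If $K\ge(1+\varepsilon)K^\star$, the bound (13) for $\gamma_K$ contains at least $\varepsilon K^\star/4$ such terms. Hence $\gamma_K\ge D^{2+\varepsilon/9}$ for large $D$. Since $\delta^2\ge3/(8D^2)$, (12) gives (b). ∎

## References

[1] M. Shao, W.-K. Ma, J. Liu, and Z. Huang, "Accelerated and deep expectation maximization for one-bit MIMO-OFDM detection," arXiv:2210.03888.

[2] D. Plabst, J. Munir, A. Mezghani, and J. A. Nossek, "Efficient non-linear equalization for 1-bit quantized cyclic prefix-free massive MIMO systems," in *Proc. ISWCS*, 2018.

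[3] S. H. Mirfarshbafan, M. Shabany, S. A. Nezamalhosseini, and C. Studer, "Algorithm and VLSI design for 1-bit data detection in massive MIMO-OFDM," arXiv:2009.02068.

[4] C. Mollén, J. Choi, E. G. Larsson, and R. W. Heath Jr., "Uplink performance of wideband massive MIMO with one-bit ADCs," arXiv:1602.07364.

[5] G. Yılmaz and A. Ö. Yılmaz, "Quasi-Newton FDE in one-bit pseudo-randomly quantized massive MIMO-OFDM systems," arXiv:2306.04354.

[6] M. Celentano, A. Montanari, and Y. Wu, "The estimation error of general first order methods," arXiv:2002.12903.

[7] A. Montanari and Y. Wu, "Statistically optimal first order algorithms: A proof via orthogonalization," arXiv:2201.05101.

[8] R. Dudeja, S. Liu, and J. Ma, "Optimality of approximate message passing algorithms for spiked matrix models with rotationally invariant noise," arXiv:2405.18081.

[9] J. Ma and L. Ping, "Orthogonal AMP," arXiv:1602.06509.

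[10] S. Rangan, P. Schniter, and A. K. Fletcher, "Vector approximate message passing," *IEEE Trans. Inf. Theory*, 2019.

[11] H. Wang, C.-K. Wen, and S. Jin, "Bayesian optimal data detector for mmWave OFDM system with low-resolution ADC," arXiv:1704.03591.

[12] R. Dudeja, Y. M. Lu, and S. Sen, "Universality of approximate message passing with semirandom matrices," *Ann. Probab.*, 2023.

[13] T. Wang, X. Zhong, and Z. Fan, "Universality of approximate message passing algorithms and tensor networks," *Ann. Appl. Probab.*, 2024.

[14] N. Gorini, C. Jones, D. Kunisky, and L. Pesenti, "Universality of first-order methods on random and deterministic matrices," arXiv:2604.11729.

[15] H. L. Van Trees, *Detection, Estimation, and Modulation Theory, Part I*. Wiley, 1968.
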